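# The dimension of efficient sets: a generic bound for D.C. constraints and its failure for constraints of class $C^{1,\gamma}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine the rule that the efficient set of a problem with $k$ objectives has dimension at most $k-1$. For problems in $\mathbb R^n$ with real-valued convex objective functions and real-valued D.C. constraints satisfying a Slater-type condition, we prove it for almost every linear perturbation of the objectives. Our main result is that it fails, stably, for slightly less regular constraints. Let $n>k\ge2$ and $0<\gamma<1$. We construct a compact set, given by affine inequalities and one inequality of class $C^{1,\gamma}$ with linearly independent active gradients, whose properly efficient solutions have Hausdorff dimension greater than $k-1$ for every objective in a $C^2$ neighborhood of a linear map. The excess can exceed any number below $(1-\gamma)d/(2d+2)$, where $d=\min\{k-1,n-k\}$. For fixed $n$ and $k$ the order $1-\gamma$ is optimal.

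**Key words:** Multiobjective optimization, D.C. constraints, Proper efficiency, Genericity, Hausdorff dimension

## 1. Introduction

Boţ and Wanka [1] treated multiobjective problems with convex objective functions and D.C. constraints by splitting the feasible set into convex pieces, as Martínez-Legaz and Volle [9] had done in the scalar case. Under a constraint qualification, every properly efficient solution is then described by a vector of weights and the dual of one piece. The weights have $k-1$ degrees of freedom, while the family of pieces may have many more. This raises the question of how large the efficient set can be.

The expected answer is $k-1$. For generic smooth data it goes back to Smale [14] and de Melo [2], and it underlies continuation methods [7]. Generic linear perturbations of smooth strongly convex problems are studied in [6] and [8]. For one fixed objective a larger efficient set is easy to produce, for instance by a face parallel to the kernel of a linear objective, but such a face is lost after a perturbation. We know of no earlier example in which a Hausdorff dimension above $k-1$ survives the perturbation of all objectives.

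Our purpose is to locate the regularity at which the rule breaks down. We first show, in $\mathbb R^n$ and for real-valued data, that it holds generically under the hypotheses of [1]. No differentiability is needed. The tool is a covering estimate that is due in essence to Fu, Pokorný and Rataj [4] and rests on the cap covering of Ewald, Larman and Rogers [3]. Regular constraints of class $C^{1,1}$ are a particular case.

The main result, Theorem 5.2, shows that the rule is false for regular constraints of class $C^{1,\gamma}$, for every $0<\gamma<1$ and all $n>k\ge2$. For example, there is a compact subset of $\mathbb R^3$ on which every pair of objectives in a $C^2$-open set has an efficient set of dimension at least $1.24$. Whitney's example [15] shows that low regularity permits large sets of critical points. Here the points are globally and properly efficient, and one feasible set serves all the objectives at once.

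Finally, we consider linear objective functions. We show that the excess dimension has exact order $1-\gamma$ for fixed $n$ and $k$, and we derive a limitation of the duality scheme of [1] that no change of the real-valued D.C. description can remove.

## 2. The formulation of the problem

Let $k\ge2$ and $I_m=\{1,\dots,m\}$. Let $f_j$, $j=1,\dots,k$, and $g_i,h_i$, $i\in I_m$, be real-valued convex functions on $\mathbb R^n$. We consider

$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}f(x),\qquad \mathcal A=\{x\in\mathbb R^n: g_i(x)-h_i(x)\le0,\ i\in I_m\},$$

where $f=(f_1,\dots,f_k)^T$. For $V\in\mathbb R^{k\times n}$, the problem with objective $f(x)+Vx$ and the same constraints is denoted by $(P^V)$. The first definition is used for arbitrary $f$ and $\mathcal A$.

**DEFINITION 2.1** ([5]) *A point $\bar x\in\mathcal A$ is efficient if no $x\in\mathcal A$ satisfies $f(x)\le f(\bar x)$ componentwise with $f(x)\ne f(\bar x)$. It is properly efficient if, for some $M>0$ and all $x\in\mathcal A$,*
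$$\max_j\,(f_j(\bar x)-f_j(x))\le M\max\{0,\ \max_j\,(f_j(x)-f_j(\bar x))\}.$$

For $\bar x\in\mathcal A$ and $x_i^*\in\partial h_i(\bar x)$ put
$$\tilde g_i(x)=g_i(x)+h_i^*(x_i^*)-\langle x_i^*,x\rangle=g_i(x)-h_i(\bar x)-\langle x_i^*,x-\bar x\rangle .$$
The set $\{x:\tilde g_i(x)\le0,\ i\in I_m\}$ is one of the convex pieces of [1]. It contains $\bar x$ and is contained in $\mathcal A$. Let $\Delta$ be the unit simplex of $\mathbb R^k$.

**DEFINITION 2.2** *A point $\bar x\in\mathcal A$ is certified if there are $x_i^*\in\partial h_i(\bar x)$, $\lambda\in\Delta$ and $q\in\mathbb R^m_+$ such that*
$$\lambda^Tf(\bar x)\le\lambda^Tf(x)+q^T\tilde g(x)\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$

Thus $\bar x$ is certified when strong duality holds at $\bar x$ for a scalarization of a piece obtained by linearizing the $h_i$ at $\bar x$. For such a piece, the optimality conditions of [1, Theorem 3.4] imply (1). We use the following constraint qualification.

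$(CQ)$ For every $\bar x\in\mathcal A$ there are $x_i^*\in\partial h_i(\bar x)$ and $x'\in\mathbb R^n$ with $\tilde g_i(x')<0$, $i\in I_m$.

**PROPOSITION 2.1** *Under $(CQ)$ every efficient point is certified.*

*Proof.* Take $x_i^*$ as in $(CQ)$. The convex system $f_j(x)<f_j(\bar x)$, $\tilde g_i(x)<0$ has no solution. By [13, Theorem 21.1], inequality (1) holds with some nonzero $(\lambda,q)\ge0$. Evaluation at $x'$ shows that $\lambda\ne0$, so we may normalize $\lambda$. $\square$

A function is of class $C^{1,\gamma}$ if its gradient is $\gamma$-Hölder on the whole space. A finite system of differentiable inequalities is called *regular* if the active gradients are linearly independent at each feasible point. We write $\mathcal H^s$ for Hausdorff measure, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the maximum norm and the operator norm it induces.

**REMARK 2.1** The constraint qualification of [1] and [9] asks for a Slater point in every piece, so it implies $(CQ)$. A regular system $\psi_i\le0$ of class $C^{1,1}$ also satisfies $(CQ)$, with $h_i=\varrho|x|^2$, $g_i=\psi_i+h_i$ and $\varrho$ large. Indeed, $\tilde g_i$ and $\psi_i$ then have the same value and gradient at $\bar x$.

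## 3. The dimension of the efficient set under D.C. constraints

The following estimate is essentially contained in [4]. We prove it with the uniformity that we need.

**LEMMA 3.1** *Let $G,H:\mathbb R^n\to\mathbb R$ be convex, $R>0$ and $0<\delta\le1$. The set*
$$\{(x,p-p'):\ |x|\le R,\ p\in\partial G(x),\ p'\in\partial H(x)\}$$
*can be covered by $C\delta^{-n}$ balls of radius $\delta$. Here $C$ depends only on $n$, $R$ and a bound for $|G|,|H|$ on the ball of radius $R+1$.*

*Proof.* Put $F=G+H+|\cdot|^2/2$. For $|x|\le R$ the affine function $a_x(z,t)=t-\langle z,x\rangle+F(x)$ is nonnegative on $\operatorname{epi}F^*$. Consider the cap
$$K(x)=\{(z,t)\in\operatorname{epi}F^*:\ a_x(z,t)\le\delta^2\}.$$
Its projection to the $z$-space is the approximate subdifferential $D(x)=\partial_{\delta^2}F(x)$. The convex sets $D(x)$ are uniformly bounded, and by strong convexity of $F$ each contains a ball of radius $\delta$. The cap contains a cone of vertical height $\delta^2$ over $D(x)$, so
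$$\operatorname{vol}K(x)\ge\delta^2\operatorname{vol}D(x)/(n+1).$$
All caps lie in a bounded part of the strip $F^*(z)\le t\le F^*(z)+\delta^2$, of volume at most $C\delta^2$.

By John's theorem there are points $c(x)$ and centered ellipsoids $\mathcal E(x)$ with
$$c(x)+\mathcal E(x)\subset K(x)\subset c(x)+(n+1)\mathcal E(x).$$
Choose a maximal family $(x_\nu)$ for which the sets $c(x_\nu)+\frac12\mathcal E(x_\nu)$ are disjoint. Comparing volumes, we see that it is finite and that
$$\sum_\nu\operatorname{vol}D(x_\nu)\le C.\tag{2}$$

Given $x$, the set $c(x)+\frac12\mathcal E(x)$ meets some $c(x_\nu)+\frac12\mathcal E(x_\nu)$ in a point $e$. The function $a_{x_\nu}$ is at most $\delta^2$ at $e$ and is nonnegative on $e+\frac12\mathcal E(x)$. Hence its linear part is bounded by $\delta^2$ on $\frac12\mathcal E(x)$. Since $K(x)\subset e+(n+\frac32)\mathcal E(x)$, we get $a_{x_\nu}\le n_0\delta^2$ on $K(x)$, where $n_0=2n+4$.

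For $p\in\partial G(x)$ and $p'\in\partial H(x)$, apply this to $(z,F^*(z))$ with $z=p+p'+x$. The result is
$$[G(x_\nu)+G^*(p)-\langle p,x_\nu\rangle]+[H(x_\nu)+H^*(p')-\langle p',x_\nu\rangle]+\tfrac12|x-x_\nu|^2\le n_0\delta^2,$$
and all three terms are nonnegative. Fix $p_\nu\in\partial G(x_\nu)$ and $p_\nu'\in\partial H(x_\nu)$, and put $z_\nu=p_\nu+p'_\nu+x_\nu$. By convexity of $G^*$ and $H^*$, both $z_\nu+(p-p_\nu)/n_0$ and $z_\nu+(p'-p'_\nu)/n_0$ belong to $D(x_\nu)$. Therefore
$$|x-x_\nu|\le C\delta,\qquad p-p'\in p_\nu-p'_\nu+n_0\,(D(x_\nu)-D(x_\nu)).$$
Since $D(x_\nu)$ is convex and contains a ball of radius $\delta$, John's theorem shows that these pairs $(x,p-p')$ are covered by $C\delta^{-n}\operatorname{vol}D(x_\nu)$ balls of radius $\delta$. Now use (2). $\square$

**THEOREM 3.1** *Let the data of $(P)$ be real-valued and convex on $\mathbb R^n$. For Lebesgue almost every $V\in\mathbb R^{k\times n}$, the certified points of $(P^V)$ form a set of $\sigma$-finite $\mathcal H^{k-1}$ measure. Under $(CQ)$ the same is true of the efficient points.*

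*Proof.* Put $H=\sum_ih_i$ and $G=\max\{H,\ g_1+H-h_1,\dots,g_m+H-h_m\}$. Both functions are convex. Let $\bar x$ be certified for $(P^V)$, let $p=\sum_ix_i^*\in\partial H(\bar x)$, and let $R\ge\max\{1,|\bar x|,\sum_iq_i\}$ be an integer. We have $G(\bar x)=H(\bar x)$ and
$$G(x)-G(\bar x)-\langle p,x-\bar x\rangle\ge\max\{0,\tilde g_1(x),\dots,\tilde g_m(x)\}.$$
By (1), the point $\bar x$ minimizes $\lambda^T(f(x)+Vx)+R(G(x)-\langle p,x\rangle)$. Consequently $(\bar x,\lambda,-V^T\lambda)$ belongs to
$$\Gamma_R=\{(x,\lambda,v):\ |x|\le R,\ \lambda\in\Delta,\ v\in\partial(\lambda^Tf+RG)(x)-\partial(RH)(x)\}.$$

Fix $R$. By the sum rule, a change of $\lambda$ by $\delta$ moves the first subdifferential by at most $C\delta$. Applying Lemma 3.1 on a $\delta$-net of $\Delta$, we cover $\Gamma_R$ by $C\delta^{-(n+k-1)}$ balls of radius $C\delta$, with centers $(x_\nu,\lambda_\nu,v_\nu)$ and $\lambda_\nu\in\Delta$.

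Restrict $V$ to a bounded open set. Let $N_\delta(V)$ count the indices with $|V^T\lambda_\nu+v_\nu|\le C'\delta$. For $C'$ large, the set
$$X_R(V)=\{x:(x,\lambda,-V^T\lambda)\in\Gamma_R\text{ for some }\lambda\}$$
is covered by $N_\delta(V)$ balls of radius $C\delta$. Some component of $\lambda_\nu$ is at least $1/k$, so each index is counted on a set of matrices of measure at most $C\delta^n$. Thus $\int\delta^{k-1}N_\delta(V)\,dV\le C$.

Fatou's lemma gives $\mathcal H^{k-1}(X_R(V))<\infty$ for almost every $V$. It remains to take the union over $R$ and to apply Proposition 2.1. $\square$

## 4. A finite family of thin boxes

From now on $n>k\ge2$ and $d=\min\{k-1,n-k\}$. We work with points $z=(u,y)$, where
$$u\in\mathbb R^{n-k},\qquad y=(y_0,y^\flat)\in\mathbb R\times\mathbb R^d,\qquad y^\flat=(y_1,\dots,y_d).$$
We call $y_0$ the *height* and $z^\flat=(u,y^\flat)$ the *base* of $z$. The unit vector in the height direction is $e_0$. Put
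$$B=\{\|z\|\le1\},\qquad B_0=\{\|z^\flat\|\le\tfrac12,\ -\tfrac34\le y_0\le-\tfrac14\},$$
$$\Theta=\{\theta\in\mathbb R^{(1+d)\times(n-k)}:\|\theta\|\le\tfrac18\},$$
and
$$\pi_\theta(u,y)=y-\theta u,\qquad \varphi(y)=y_0+\|y^\flat\|,\qquad Ey=(y^\flat,0)\in\mathbb R^{n-k}.$$
The function $\varphi$ is 2-Lipschitz. The map $\pi_\theta$ is a model objective, and $\varphi(\pi_\theta(z'-z))>0$ will guarantee that $z'$ does not dominate $z$.

An efficient set gains dimension if, at every scale, it runs along thin boxes almost parallel to $\ker\pi_\theta$. The feasible set does not depend on $\theta$, so it must contain boxes of all directions, and those with a wrong direction must not dominate those with the right one. The position of the lowest point of a projected paraboloid reveals one linear combination of the rows of $\theta$. We therefore nest $d+1$ paraboloids with independent tilts. The position of a nondominated point then reveals all of $\theta$, and there we place a box with that direction.

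**PROPOSITION 4.1** *Let $0<\gamma<1$ and $0<s<d+(1-\gamma)\frac d{2d+2}$. There are numbers $\xi,r,\tau\in(0,\frac1{16})$ and $1\le K\le N$, and a finite family of affine maps*
$$S_p(u,y)=z_p+(\xi u,\ \xi\theta_pu+D_py),\qquad D_py=(\tau y_0-r\langle c_p,Ey\rangle,\ ry^\flat),\qquad p\in\mathcal P,$$
*with $\theta_p\in\Theta$ and $\|c_p\|_1\le\frac14$, that have the following properties.*

*(i) $2\xi^2\le\tau\le r/2$, $\ r\le\xi/2$, $\ \tau<r^{1+\gamma}$, and*
$$s_0:=\frac{\log(N/K)}{\log(1/\xi)}+\frac{\log K}{\log(1/r)}>s.$$

*(ii) The boxes $S_p(B)$ lie in $B_0$ and have pairwise disjoint bases.*

*(iii) For every $\theta\in\Theta$ there is a set $\mathcal P(\theta)\subset\mathcal P$ with $N$ elements such that, for $p\in\mathcal P(\theta)$,*
$$\|\xi D_p^{-1}(\theta-\theta_p)\|\le\tfrac1{16},\tag{3}$$
$$\varphi(\pi_\theta(z'-z))\ge\tau\qquad\text{for } z\in S_p(B),\ z'\in S_{p'}(B),\ p'\in\mathcal P\setminus\{p\}.\tag{4}$$
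*Moreover, every cube of side $4\xi$ in $\mathbb R^{n-k}$ contains the $u$-component of $z_p$ for at most $K$ elements $p\in\mathcal P(\theta)$.*

*Proof.* In this proof $C$ and $c$ denote positive constants depending only on $n$ and $k$. Choose $\kappa>1$ with
$$\gamma<\frac{\kappa-1}{2d+1+\kappa},\qquad s<d+\frac d{2d+1+\kappa}.\tag{5}$$
This is possible because equality in the first relation gives $\frac d{2d+1+\kappa}=(1-\gamma)\frac d{2d+2}$. We take $\varepsilon>0$ small in terms of $n,k$, and then $\alpha>0$ small in terms of all other parameters. Put $\beta=\alpha^\kappa$.

*Step 1: coordinates for $\theta$.* Let $\ell_i(y)=y_0+y_i/2$ for $1\le i\le d$, and let $\ell_{d+1}(y)=y_0$. Define the shear $T(u,y)=(u+Ey,y)$. For $\theta\in\Theta$ put $\hat\theta=(I-\theta E)^{-1}\theta$. Then $\|\hat\theta\|\le\frac17$ and
$$\pi_\theta\circ T=(I-\theta E)\,\pi_{\hat\theta}.\tag{6}$$
Define $\omega_i(\theta)\in\mathbb R^{n-k}$ by $\langle\omega_i(\theta),u\rangle=\ell_i(\hat\theta u)$. The $\ell_i$ form a basis and $\theta=\hat\theta(I+E\hat\theta)^{-1}$. Hence
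$$\|\theta-\theta'\|\le C\max_i|\omega_i(\theta)-\omega_i(\theta')|\qquad(\theta,\theta'\in\Theta).\tag{7}$$
If $\ell_i(v)\ge0$, then $v_0\ge-\|v^\flat\|/2$, so $\varphi(v)\ge\|v\|/2$. It follows that
$$\ell_i(v)\ge0\quad\Longrightarrow\quad\varphi((I-\theta E)v)\ge\|v\|/4.\tag{8}$$

Since $(I-\theta E)^{-1}=I+\hat\theta E$, the functional $\Lambda_\theta=\ell_{d+1}\circ(I-\theta E)^{-1}$ satisfies
$$\Lambda_\theta(v)=v_0+\langle\omega_{d+1}(\theta),Ev\rangle\le\varphi(v),\qquad\Lambda_\theta(\theta u)=\langle\omega_{d+1}(\theta),u\rangle.$$
Using these formulas for both $\theta$ and $\theta'$, we obtain
$$|\Lambda_\theta((\theta'-\theta)u)|\le C\,|\omega_{d+1}(\theta')-\omega_{d+1}(\theta)|\,\|u\|.\tag{9}$$

*Step 2: the boxes.* Put $\alpha_i=\alpha$ for $i\le d$ and $\alpha_{d+1}=\beta$. Let
$$\sigma_1=\varepsilon,\qquad\sigma_{i+1}=\varepsilon\alpha\alpha_i\sigma_i\quad(1\le i\le d+1),\qquad\sigma=\sigma_{d+1}=\varepsilon^{d+1}\alpha^{2d},$$
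$$\xi=\varepsilon^2\beta\sigma,\qquad r=\sigma_{d+2}=\varepsilon\alpha\beta\sigma,\qquad\tau=\varepsilon\beta^2\sigma.$$
Note that $\xi\alpha=\varepsilon r$ and $\xi\beta=\varepsilon\tau$.

We say that a string $a=(a_1,\dots,a_{d+1})$, with $a_i\in\frac{\alpha_i}2\mathbb Z^{n-k}$, *fits* $\theta$ if $\|a_i-\omega_i(\theta)\|\le\alpha_i/4$ for all $i$. Every $\theta\in\Theta$ is fitted by some string. We keep only the strings that fit some element of $\Theta$, and for each of them we fix one such element $\theta_a$.

Two strings are in the same *class* if $a_i'-a_i\in\alpha_i\mathbb Z^{n-k}$ for all $i$. There are at most $2^{(n-k)(d+1)}$ classes. Assign to them points of $[-\frac14,\frac14]^d$ at mutual distance at least $c$, and let $o(a)$ be the point assigned to the class of $a$.

Let $\mathcal P$ consist of all pairs $p=(a,b)$, where $b=(b_1,\dots,b_{d+1})$ satisfies
$$b_i\in\ker\ell_i,\qquad b_i^\flat\in\alpha\alpha_i\mathbb Z^d\cap[0,1]^d.$$
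Define $\theta_p=\theta_a$, $c_p=a_{d+1}$ and
$$z_p=\big(0,(-\tfrac12,o(a))\big)+T\sum_{i=1}^{d+1}\sigma_i\big(a_i,\ b_i+\tfrac12|a_i|^2e_0\big).\tag{10}$$
We have $\|c_p\|_1\le\frac17+n\beta\le\frac14$. The box $S_p(B)$ lies within $C\varepsilon$ of the first term of (10), hence in $B_0$.

Let $N$ be the number of strings $b$. Given $\theta$, choose any $a$ that fits it, and let $\mathcal P(\theta)$ consist of the pairs $(a,b)$.

*Step 3: proof of (3).* Let $\|u\|\le1$ and $v=\xi(\theta-\theta_a)u$. By (7) and (9), $\|v\|\le C\xi\alpha$ and $|\Lambda_\theta(v)|\le C\xi\beta$. Since $|a_{d+1}-\omega_{d+1}(\theta)|\le C\beta$, also $|v_0+\langle a_{d+1},Ev\rangle|\le C\xi\beta$. Thus
$$D_p^{-1}v=\big((v_0+\langle a_{d+1},Ev\rangle)/\tau,\ v^\flat/r\big)$$
has norm at most $C\varepsilon\le\frac1{16}$.

*Step 4: proof of (4).* Let $p=(a,b)$, where $a$ fits $\theta$, and let $p'=(a',b')\ne p$. If the classes differ, then $\varphi(\pi_\theta(z'-z))\ge c-C\varepsilon\ge\tau$. So assume that they coincide.

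Put $e=\pi_\theta(z-z_p)$ and $e'=\pi_\theta(z'-z_{p'})$. For some $(u,y)\in B$ we have $e'=\xi(\theta_{a'}-\theta)u+D_{p'}y$. Moreover,
$$\Lambda_\theta(D_{p'}y)=\tau y_0+r\langle\omega_{d+1}(\theta)-a'_{d+1},Ey\rangle.$$
Therefore (7), (9) and $r\le\xi$ give
$$\|e'\|\le C\big(r+\xi\max_l|a'_l-a_l|\big),\qquad|\Lambda_\theta(e')|\le\tau+C\xi\big(\beta+|a'_{d+1}-a_{d+1}|\big).\tag{11}$$
The same bounds hold for $e$.

Let $i$ be the first index with $(a_i,b_i)\ne(a'_i,b'_i)$. Put $\delta=a_i'-a_i\in\alpha_i\mathbb Z^{n-k}$ and
$$v=b_i'-b_i+\tfrac12(|a_i'|^2-|a_i|^2)e_0-\hat\theta\delta.$$
Since $\alpha_i\|\delta\|_1\le|\delta|^2$, we have
$$\ell_i(v)=\tfrac12|\delta|^2+\langle a_i-\omega_i(\theta),\delta\rangle\ge\tfrac14|\delta|^2.\tag{12}$$
By (6) and (10),
$$\pi_\theta(z'-z)=\sigma_i(I-\theta E)v+e''+e'-e,$$
where $\|e''\|\le C\sigma_{i+1}$, and $e''=0$ if $i=d+1$.

Suppose first that $i\le d$ or $\delta=0$. Then $\|v\|\ge\alpha\alpha_i/6$. This follows from (12) if $\delta\ne0$, and from $v=b_i'-b_i\ne0$ if $\delta=0$. Also $\|e\|,\|e'\|\le C\sigma_{i+1}$ by (11). Indeed, for $i\le d$ we have $\xi\le\sigma_{i+1}$, while for $i=d+1$ we have $a'=a$ and $r=\sigma_{i+1}$. Hence (8) yields
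$$\varphi(\pi_\theta(z'-z))\ge\sigma_{i+1}\Big(\frac1{24\varepsilon}-C\Big)\ge\sigma_{i+1}\ge\tau.$$

In the remaining case $i=d+1$ and $|\delta|\ge\beta$. Then (11) and (12) give
$$\varphi(\pi_\theta(z'-z))\ge\Lambda_\theta(\pi_\theta(z'-z))\ge\sigma|\delta|^2\big(\tfrac14-C\varepsilon\big)\ge\tau.$$

*Step 5: the bases are disjoint.* Boxes of different classes are separated by $y^\flat$.

Suppose that $a\ne a'$ are in the same class. On $S_p(B)$ the quantity $u-Ey$, which depends only on the base, is within $C\xi$ of $\sum_i\sigma_ia_i-(o(a),0)$. The first index at which $a$ and $a'$ differ shows that these two sums are at distance at least $\sigma\beta/2=\xi/(2\varepsilon^2)$. So the bases are disjoint.

If $a=a'$ and $b\ne b'$, apply Step 4 with $\theta=\theta_a$ in both orders. For $v=\pi_\theta(z'-z)$ we get $2\|v^\flat\|=\varphi(v)+\varphi(-v)>0$. Hence $z$ and $z'$ have different bases.

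*Step 6: counting.* For fixed $a$, the $u$-component of $z_p$ is a constant plus $E\sum_i\sigma_ib_i$. These points lie in a translate of a $d$-dimensional coordinate subspace. If two strings $b$ first differ at $i$, the corresponding points are at distance at least $\sigma_i\alpha\alpha_i-2\sigma_{i+1}\ge r$. A cube of side $4\xi$ therefore contains at most $(4\xi/r+1)^d\le\alpha^{-d}=:K$ of them.

As $\alpha\to0$, up to factors bounded above and below independently of $\alpha$,
$$\xi\asymp\alpha^{2d+\kappa},\qquad r\asymp\alpha^{2d+1+\kappa},\qquad\tau\asymp\alpha^{2d+2\kappa},\qquad N\asymp\alpha^{-d(2d+1+\kappa)}.$$
Thus $s_0\to d+d/(2d+1+\kappa)$. By (5), all the inequalities in (i) hold for small $\alpha$. $\square$

## 5. Efficient sets of dimension greater than $k-1$

We now iterate the maps $S_p$. Condition (3) keeps the rescaled direction inside $\Theta$, an idea familiar from the recurrent compact sets of Moreira and Yoccoz [12]. The dimension count is the usual one for self-affine carpets (cf. [11]).

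For a word $\mathbf p=p_1\dots p_i$ put $S_{\mathbf p}=S_{p_1}\circ\dots\circ S_{p_i}$ and $D_{\mathbf p}=D_{p_1}\cdots D_{p_i}$. From $\tau\le r/2$ and $\|c_p\|_1\le\frac14$ we get
$$\|D_p\|\le r,\qquad\|D_p^{-1}\|\le2/\tau,\qquad\varphi(D_py)\ge\tau\varphi(y).$$
The linear part of $S_{\mathbf p}$ is $(u,y)\mapsto(\xi^iu,\ \xi^i\theta_{\mathbf p}u+D_{\mathbf p}y)$, where $\theta_\emptyset=0$ and $\theta_{\mathbf pp}=\theta_{\mathbf p}+\xi^{-i}D_{\mathbf p}\theta_p$. In particular $\|\theta_{\mathbf p}\|\le\frac14$. If $s_{\mathbf p}$ denotes the map induced by $S_{\mathbf p}$ on bases, then
$$\operatorname{Lip}S_{\mathbf p}\le2\xi^i,\qquad\operatorname{Lip}s_{\mathbf p}^{-1}\le2r^{-i}.\tag{13}$$
For any matrix $\theta$ put $\theta^{\mathbf p}=\xi^iD_{\mathbf p}^{-1}(\theta-\theta_{\mathbf p})$. Then $\theta^{\mathbf pp}=(\theta^{\mathbf p})^p$ and
$$\varphi(\pi_\theta(S_{\mathbf p}\zeta'-S_{\mathbf p}\zeta))=\varphi(D_{\mathbf p}\pi_{\theta^{\mathbf p}}(\zeta'-\zeta))\ge\tau^i\varphi(\pi_{\theta^{\mathbf p}}(\zeta'-\zeta)).\tag{14}$$

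In order to treat nonlinear objectives, we let $\theta$ depend on the point.

**THEOREM 5.1** *Let $0<\gamma<1$ and $0<s<d+(1-\gamma)\frac d{2d+2}$. There are a compactly supported function $\psi:\mathbb R^{n-k+d}\to(-1,0]$ of class $C^{1,\gamma}$ and numbers $\eta_0,c_0>0$ with the following property. Put $U_0=\{z\in B:y_0\ge\psi(z^\flat)\}$. For every $\eta_0$-Lipschitz map $\theta:B\to\Theta$ there is a compact set $Z\subset U_0$ with $\mathcal H^s(Z)>0$ such that*
$$\varphi(\pi_{\theta(z)}(z'-z))\ge c_0\|z'-z\|^2\qquad\text{for all }z\in Z,\ z'\in U_0.\tag{15}$$

*Proof.* Take the family of Proposition 4.1, and let $Q$ be the base of $B$.

*Step 1: the function $\psi$.* Let $l_p$ be the affine function whose graph is $S_p(\{y_0=0\})$. By (ii), $-\frac34\le l_p\le-\frac14$ on $s_p(Q)$. Choose a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $\frac12Q$ and supported in the interior of $Q$. Define
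$$\psi_0=\sum_pl_p\cdot(\chi\circ s_p^{-1}),\qquad\psi_i=\tau^i\sum_{\mathbf p\in\mathcal P^i}\psi_0\circ s_{\mathbf p}^{-1},\qquad\psi=\sum_{i\ge0}\psi_i.$$
In each of the first two sums the terms have disjoint supports contained in $\frac12Q$. Hence $-1<\psi\le0$. By (13), with $C$ independent of $i$,
$$\|D\psi_i\|_\infty\le C(\tau/r)^i,\qquad\|D^2\psi_i\|_\infty\le C(\tau/r^2)^i.$$
So the $\gamma$-Hölder constant of $D\psi_i$ is at most $C(\tau/r^{1+\gamma})^i$. By (i) these bounds are summable, and $\psi\in C^{1,\gamma}$.

Write $\rho(z)=y_0-\psi(z^\flat)$. On $Q$ we have $\psi\circ s_p=\chi\cdot(l_p\circ s_p)+\tau\psi$. Consequently
$$\rho(S_pz)\le\tau\rho(z)\quad\text{for }z^\flat\in Q,\quad\text{with equality for }z^\flat\in\tfrac12Q.\tag{16}$$
Let $U=\{z:z^\flat\in Q,\ \rho(z)\ge0\}$, so that $U_0=U\cap B$. Outside the sets $s_p(Q)$ the function $\psi$ vanishes. Together with (16), this gives
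$$U\subset B+\mathbb R_+e_0,\qquad U\subset\{y_0\ge0\}\cup\bigcup_pS_p(U).\tag{17}$$

*Step 2: the set $Z$.* Put $\eta_0=\tau/128$ and $\vartheta_{\mathbf p}=\theta(S_{\mathbf p}0)^{\mathbf p}$. If $\mathbf p$ has length $i$ and $z\in S_{\mathbf p}(B)$, then
$$\|\theta(z)^{\mathbf p}-\vartheta_{\mathbf p}\|\le2\eta_0(2\xi^2/\tau)^i\le2\eta_0.\tag{18}$$
We define admissible words inductively, so that $\vartheta_{\mathbf p}\in\Theta$ for each of them. The empty word is admissible. If $\mathbf p$ is admissible, then so is $\mathbf pp$ for every $p\in\mathcal P(\vartheta_{\mathbf p})$. The induction continues because (3) and (18) give
$$\|\vartheta_{\mathbf pp}\|\le\tfrac1{16}+(2\xi/\tau)\,2\eta_0\le\tfrac18.$$

An infinite word with admissible initial parts determines a nested sequence of boxes, and hence one point. Let $Z$ be the compact set of these points. By (ii), each point of $Z$ has a unique word. The equality case of (16) shows that $|\rho|\le2\tau^i$ on $Z$ for every $i$. Thus $\rho=0$ on $Z$, and $Z\subset U_0$.

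*Step 3: proof of (15).* Let $z\in Z$ and $z'\in U_0$. Suppose first that $S_{\mathbf p}^{-1}z'\in U$ for every initial part $\mathbf p$ of the word of $z$. Then $z$ and $z'$ have the same base. So $z'=z+te_0$ with $0\le t\le2$, and the left side of (15) is $t\ge t^2/2$.

Otherwise there is an initial part $\mathbf pp$, with $\mathbf p$ of length $i\ge0$, such that
$$\zeta'=S_{\mathbf p}^{-1}z'\in U\setminus S_p(U).$$
Put $\zeta=S_{\mathbf p}^{-1}z\in S_p(B)\subset B_0$. By (17), $\zeta'=\zeta''+te_0$ with $t\ge0$, where $\zeta''\in B$ either has height zero or lies in some $S_{p'}(B)$ with $p'\ne p$. In the first case
$$\varphi(\pi_{\vartheta_{\mathbf p}}(\zeta''-\zeta))\ge\tfrac14-\tfrac18\cdot\tfrac32\ge\tau.$$
In the second case the same lower bound $\tau$ is given by (4).

By (18), replacing $\vartheta_{\mathbf p}$ with $\theta(z)^{\mathbf p}$ costs at most $8\eta_0\le\tau/2$. Hence (14) yields
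$$\varphi(\pi_{\theta(z)}(z'-z))\ge\tau^i(\tau/2+t).$$
On the other hand $\|z'-z\|\le4\xi^i+\tau^it$. Here $\tau^it\le2$, since $z'$ and $S_{\mathbf p}\zeta''$ both lie in $B$. Using $\xi^2\le\tau$, we get $\|z'-z\|^2\le\tau^i(32+4t)$. So (15) holds with $c_0=\tau/64$.

*Step 4: the dimension.* Let $\mu$ be the probability measure on $Z$ that gives mass $N^{-i}$ to each admissible word of length $i$. Let $\delta_0>0$ be the least distance between two of the bases $s_p(Q)$. By (13), two points whose words agree in exactly the first $i$ letters are at distance at least $\delta_0r^i/2$.

Let $Y\subset Z$ have diameter at most $\delta$, where $\delta>0$ is small. Let $i$ be the least integer with $\delta_0r^i/2\le\delta$, and let $j$ be the largest integer with $\xi^j\ge\delta$. Then $j\ge i$, because $r<\xi$. All points of $Y$ share their first $i$ letters.

If $u_p$ denotes the $u$-component of $z_p$, then the $u$-component of a point with word $p_1p_2\dots$ is
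$$u_{p_1}+\xi u_{p_2}+\dots+\xi^{l-1}u_{p_l}+\xi^l\tilde u,\qquad\|\tilde u\|\le1.$$
Thus, for $l\le j$ and given $p_1,\dots,p_{l-1}$, membership in $Y$ confines $u_{p_l}$ to a cube of side $4\xi$. By (iii) there are at most $K$ choices for $p_l$. Therefore
$$\mu(Y)\le K^{j-i}N^{-j}=K^{-i}(K/N)^j\le C\delta^{s_0}\le C\delta^s.$$
Summing over any fine cover of $Z$, we obtain $\mathcal H^s(Z)>0$. $\square$

We can now state the main result.

**THEOREM 5.2** *Let $n>k\ge2$, $d=\min\{k-1,n-k\}$, $0<\gamma<1$ and*
$$k-1<s<k-1+(1-\gamma)\frac d{2d+2}.$$
*Let $L:\mathbb R^n\to\mathbb R^k$ be linear and surjective. There are a parallelepiped $W\subset\mathbb R^n$, a function $\Psi$ of class $C^{1,\gamma}$ and a number $\eta>0$ such that the following holds for*
$$\mathcal A=\{x\in W:\Psi(x)\le0\}.$$

*(a) The $2n$ affine inequalities defining $W$ and the inequality $\Psi\le0$ form a regular system.*

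*(b) Let $f$ be any $C^2$ map from a neighborhood of $W$ to $\mathbb R^k$ with $\|Df-L\|\le\eta$ and $\|D^2f\|\le\eta$ on $W$. Then the properly efficient points of $f$ on $\mathcal A$ form a set of positive $\mathcal H^s$ measure. This remains true if one counts only the points that satisfy Definition 2.1 with $M=7k$.*

*Proof.* Write the elements of $\mathbb R^k$ as $(y,w)$, with $y\in\mathbb R^{1+d}$ and $w\in\mathbb R^{k-1-d}$. The variable $w$ is absent if $d=k-1$. Put
$$\Phi(y,w)=\varphi(y)+\|w\|,\qquad Jt=\Big(2\sum_jt_j,\ t_1,\dots,t_{k-1}\Big).$$
Let $t^+$ and $t^-$ be the sums of the positive parts and of the negative parts of the components of $t\in\mathbb R^k$. Then
$$\Phi(Jt)\le2\sum_jt_j+\|t\|_1=3t^+-t^-.\tag{19}$$

Since $JL$ is surjective, there are linear coordinates $x=(u,y,w)$ on $\mathbb R^n$ in which $JLx=(y,w)$. We use these coordinates and put $W=[-1,1]^n$. Apply Theorem 5.1 with $s'=s-(k-1-d)$ in place of $s$, and set $\Psi(x)=\psi(u,y^\flat)-y_0$. Thus $\mathcal A=U_0\times[-1,1]^{k-1-d}$.

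We have $\partial\Psi/\partial y_0=-1$, and $\Psi=0$ implies $|y_0|<1$. This proves (a).

Let $f$ be as in (b). Below, the constants $C$ and $c$ do not depend on $f$ or $\eta$. Split $JDf(x)=(M_1(x),M_2(x))$ according to the variables $u$ and $(y,w)$. Then $\|M_1\|\le C\eta$ and $\|M_2-I\|\le C\eta$. Define
$$\begin{pmatrix}\theta(x)\\ \tilde\theta(x)\end{pmatrix}=-M_2(x)^{-1}M_1(x),$$
where $\theta(x)$ has $1+d$ rows. Both maps are bounded by $C\eta$ and are $C\eta$-Lipschitz. For small $\eta$, Theorem 5.1 applies to $\theta(\cdot,w)$ for each fixed $w$. It gives a set $Z_w$ with $\mathcal H^{s'}(Z_w)>0$.

Let $x=(z,w)$ with $z\in Z_w$, and let $x'=(z',w')\in\mathcal A$. Put
$$v=\big(\pi_{\theta(x)}(z'-z),\ w'-w-\tilde\theta(x)(u'-u)\big).$$
By (15) and the boundedness of $W$,
$$3\|v\|\ge\Phi(v)\ge c_0\|z'-z\|^2+\|w'-w-\tilde\theta(x)(u'-u)\|\ge c\|x'-x\|^2.$$
Let $t=f(x')-f(x)$. Since $JDf(x)(x'-x)=M_2(x)v$, Taylor's formula gives
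$$\|Jt-v\|\le C\eta\big(\|v\|+\|x'-x\|^2\big)\le C\eta\|v\|.$$
For small $\eta$ this implies $\|v\|\le C\|t\|_1$, and then
$$\Phi(Jt)\ge\Phi(v)-C\eta\|t\|_1\ge-\tfrac12(t^++t^-).$$
Combining this with (19), we obtain $t^-\le7t^+$. Hence $x$ is properly efficient with $M=7k$.

Let $\mathcal S$ be the set of all points that are properly efficient with this constant. If $w$ is absent, we have proved that $\mathcal H^s(\mathcal S)>0$. Otherwise we use the slicing inequality [10, Theorem 7.7],
$$\int^*\mathcal H^{s'}\big(\{z:(z,w)\in\mathcal S\}\big)\,dw\le C\,\mathcal H^{s}(\mathcal S).$$
The integrand is positive on all of $[-1,1]^{k-1-d}$, so again $\mathcal H^s(\mathcal S)>0$. $\square$

**REMARK 5.1** For $n=k+1$ and small $\gamma$, the theorem gives every $s<k-\frac34$. For $n\ge2k-1$ and small $\gamma$, it gives every $s<k-\frac12-\frac1{2k}$. The conclusion holds for every objective in an open set, including all nearby linear objectives and all $C^2$-nearby convex ones. It therefore does not depend on whether genericity is understood in the sense of measure or of category.

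## 6. The case of linear objective functions

We first show that the factor $1-\gamma$ in Theorem 5.2 has the right order.

**THEOREM 6.1** *Let $n>k\ge2$ and $0<\gamma<1$. Let $\mathcal A\subset\mathbb R^n$ be given by a regular system of inequalities of class $C^{1,\gamma}$. For almost every linear map $L:\mathbb R^n\to\mathbb R^k$, the efficient set has Hausdorff dimension at most*
$$k-1+(1-\gamma)(n-k).$$

*Proof.* Let $L$ have independent standard Gaussian entries. Almost surely it has rank $k$, and then no interior point of $\mathcal A$ is efficient.

The feasible points with a given set of $j\ge1$ active constraints lie on a manifold of dimension $n-j$. We may assume that $j'=n-k-j+1$ is positive, since otherwise $n-j\le k-1$. Cover a compact part of this manifold by $C\delta^{-(n-j)}$ balls of radius $\delta$ centered on it. In each ball the normal space varies by at most $C\delta^\gamma$.

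By the multiplier rule, the normal space at an efficient point has a unit vector in common with the row space of $L$. The row space comes within $t$ of a given unit vector with probability at most $Ct^{n-k}$. The unit sphere of a $j$-dimensional space is covered by $Ct^{1-j}$ balls of radius $t$. Taking $t=C\delta^\gamma$, we see that each of our balls contains an efficient point of the manifold with probability at most $C\delta^{\gamma j'}$.

By Fatou's lemma, these efficient points almost surely have dimension at most
$$n-j-\gamma j'=k-1+(1-\gamma)j'.$$
Since $j'\le n-k$, a countable union completes the proof. $\square$

Let $e(n,k,\gamma)$ be the supremum of the excesses over $k-1$ that a regular $C^{1,\gamma}$ system can attain for a non-null set of linear objectives. Theorems 5.2 and 6.1 give
$$(1-\gamma)\frac d{2d+2}\le e(n,k,\gamma)\le(1-\gamma)(n-k)\qquad(n>k\ge2,\ 0<\gamma<1).$$
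Together with Theorem 3.1 and Remark 2.1, this shows that, for $n>k\ge2$ and $0<\gamma\le1$, the generic bound $k-1$ holds for all regular $C^{1,\gamma}$ systems if and only if $\gamma=1$.

We return to duality. The feasible set of Theorem 5.2 does have D.C. descriptions, but none of them provides enough multipliers.

**THEOREM 6.2** *Let $\mathcal A$, $L$, $s$ and $\eta$ be as in Theorem 5.2.*

*(a) $\mathcal A=\{x:g(x)-h(x)\le0\}$ for some convex functions $g,h$ of class $C^\infty$.*

*(b) Fix any description of $\mathcal A$ by finitely many real-valued D.C. constraints. For almost every linear objective within $\eta$ of $L$, the properly efficient points that are not certified form a set of dimension at least $s$, while the certified points form a set of dimension at most $k-1$. In particular, no such description satisfies $(CQ)$.*

*Proof.* (a) Since $\mathcal A$ is compact, it is the zero set of a smooth function $\phi\ge0$ that is constant outside a ball. Take $h=\varrho|x|^2$ and $g=\phi+h$ with $\varrho$ large.

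(b) By Theorem 3.1, applied with $f=0$, the certified points have dimension at most $k-1<s$ for almost every linear objective. They are then $\mathcal H^s$-null. By Theorem 5.2 the properly efficient points have positive $\mathcal H^s$ measure. The last assertion follows from Proposition 2.1. $\square$

**REMARK 6.1** Throughout the paper only the objectives are perturbed, and the feasible set stays fixed. Theorem 6.2 concerns the pieces obtained from subgradients at the point in question, as in Definition 2.2. We have determined the order of $e(n,k,\gamma)$ in $\gamma$, but not its exact value, and we do not know whether it is bounded independently of $n$ and $k$.
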